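\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\cop}{\mathbb{COP}(n)}
\newcommand{\cp}{\mathbb{CP}(n)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}

\title{All Dimensions of Maximal Faces of Completely Positive Cones of Order at Least Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
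\maketitle

\begin{abstract}
Earlier work on the dimensions of maximal faces of the cone of $n\times n$ completely positive matrices has concentrated on the smallest of them. Kostyukova and Tchemisova showed that it equals $n$ for odd $n\geq5$ and lies between $n$ and $n+3$ for even $n\geq 6$. We determine the whole set of these dimensions for every $n\geq 8$. With $N=n(n+1)/2$, a maximal face of dimension $d$ exists if and only if $n\leq d\leq N-5$ or $d=N-1$. For $n=7$ the same holds, except that the value $d=20$ is left undecided. We also prove that, for $n\geq 11$, the dimensions of the maximal faces that are not inherited from a smaller order are exactly the integers from $n$ to $n(n-1)/2$.
\end{abstract}

\section{Introduction}\label{S1}

Nonconvex quadratic problems with linear and binary constraints can be written, under mild assumptions, as linear problems over the cone $\cp$ of completely positive matrices \cite{Burer}. Their difficulty is then carried by the boundary of this cone, which is the union of its maximal faces. Each exposed ray of the dual cone $\cop$ of copositive matrices gives such a face \cite{Dickinson}. However, the extreme rays of $\cop$ have been classified only for $n\leq6$ \cite{Afonin}, so for larger $n$ the dimensions of maximal faces cannot be read off a list.

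Dickinson \cite{Dickinson} asked for the least dimension $low(n)$ of a maximal face of $\cp$. Holmgren and Zhang \cite{HZ} proved that $low(5)=5$ and that $n\leq low(n)\leq (n^2-5n+8)/2$ for $n\geq6$. The work closest to ours is that of Kostyukova and Tchemisova \cite{KT}. Starting from circulant copositive matrices of Hildebrand \cite{Hild}, they obtained $low(n)=n$ for odd $n\geq5$ and $low(n)\leq n+3$ for even $n\geq6$. Faces of large dimension have been studied in connection with the cp-rank; see \cite{SM} and the recent paper \cite{Lavi}.

Here we answer a more general question: which integers occur as dimensions of maximal faces? Let $\mathcal D(n)$ be the set of these integers. Our first main result is that
\[
\mathcal D(n)=\Bigl\{n,\,n+1,\,\ldots,\,\frac{n(n+1)}2-5\Bigr\}\cup\Bigl\{\frac{n(n+1)}2-1\Bigr\}\quad\text{for all } n\geq8 .
\]
Thus there is a single gap, of length three, and the parity of $n$ plays no role. The left endpoint replaces the estimate of \cite{KT} by an equality. Some of these faces come from matrices of smaller order bordered by zeros. Our second main result shows that, when such faces are excluded, the set of dimensions becomes $\{n,\ldots,n(n-1)/2\}$ for all $n\geq11$.

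The main construction starts from a copositive matrix whose normalized zeros form a closed polygon with $n$ sides. We perturb it so that the vertices and a prescribed set of sides survive, while the matrix still generates an exposed ray. Each surviving side adds one to the dimension of the face.

Section~\ref{S2} fixes the notation and proves the necessary conditions on the dimension. Section~\ref{S3} contains the perturbation argument. The two main results are proved in Sections~\ref{S4} and~\ref{S5}, and Section~\ref{S6} lists the cases we leave undecided.

\section{Basic notation and definitions}\label{S2}

\subsection{The cones, their faces and zeros}

Let $[n]:=\{1,\ldots,n\}$, let $\be_i$ be the standard basis vectors of $\R^n$, and let $\supp(\bx):=\{i:x_i\neq0\}$. The space $\mathbb S(n)$ of real symmetric $n\times n$ matrices carries the trace inner product and has dimension $N(n):=n(n+1)/2$. For $i\neq j$ put $E_{ij}:=\be_i\be_j^\top+\be_j\be_i^\top$. The cones
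\begin{align*}
\cop&:=\{A\in\mathbb S(n):\bx^\top A\bx\geq0\ \ \forall \bx\in\R^n_+\},\\
\cp&:=\operatorname{cone}\{\bx\bx^\top:\bx\in\R^n_+\}
\end{align*}
are closed, convex, pointed, full-dimensional and dual to each other. A face of $\cp$ is \emph{proper} if it differs from $\cp$, and \emph{maximal} if it is maximal by inclusion among the proper faces.

For $A\in\cop$, let $Z(A):=\{\bx\in\R^n_+:\bx^\top A\bx=0\}$. Its elements are the \emph{zeros} of $A$; we do not normalize them, and we allow $\bx=\mathbf 0$. A zero minimizes the quadratic form over $\R^n_+$, so
\begin{equation}\label{first}
(A\bx)_i=0\quad\forall \bx\in Z(A),\ \forall i\in\supp(\bx).
\end{equation}
The face exposed by $A$ and its orthogonal complement are
\begin{align*}
\F(A)&:=\cp\cap A^\perp=\operatorname{cone}\{\bx\bx^\top:\bx\in Z(A)\},\\
V(A)&:=\{Q\in\mathbb S(n):\bx^\top Q\bx=0\ \ \forall\bx\in Z(A)\}.
\end{align*}
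Hence $\codim\F(A):=N(n)-\dim\F(A)=\dim V(A)$. A supporting hyperplane at a relative interior point shows that every proper face lies in $\F(A)$ for some nonzero $A\in\cop$. In particular, every maximal face has the form $\F(A)$.

We use \cite[Theorem 2.20]{Dickinson} in the following form.

\begin{lemma}\label{Lmax}
Let $0\neq A\in\cop$. Suppose that every $D\in\cop$ with $Z(A)\subseteq Z(D)$ is a multiple of $A$. Then $A$ generates an exposed ray of $\cop$, and $\F(A)$ is a maximal face of $\cp$.
\end{lemma}

\begin{proof}
Let $X$ be a relative interior point of $\F(A)$. A copositive matrix orthogonal to $X$ is orthogonal to $\F(A)$, so $\cop\cap X^\perp=\R_+A$. A proper face containing $\F(A)$ lies in some $\F(D)$ with $0\neq D\in\cop$. Then $Z(A)\subseteq Z(D)$, and so $\F(D)=\F(A)$.
\end{proof}

\begin{definition}
A maximal face of $\cp$ is \emph{primitive} if it contains none of the matrices $\be_i\be_i^\top$.
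\end{definition}

For $n\geq3$, a maximal face fails to be primitive exactly when it is exposed by a matrix with a zero row, that is, by a matrix of smaller order bordered by zeros. Indeed, $\be_i\be_i^\top\in\F(A)$ means $A_{ii}=0$, and then row $i$ of $A$ is nonnegative. Either this row is zero, or some $A_{ij}$ is positive. In the latter case $A-A_{ij}E_{ij}$ is copositive, so maximality gives $\F(A)=\F(E_{ij})$, and $E_{ij}$ has a zero row.

The next proposition gives the necessary conditions. Its lower bound is \cite[Lemma 3.1]{HZ}. The use of (\ref{first}) to bound the dimension from above follows the approach to the cp-rank in \cite{SM}.

\begin{proposition}\label{Pnec}
Let $n\geq5$ and let $\F$ be a maximal face of $\cp$. Then $n\leq\dim\F\leq N(n)-5$ or $\dim \F=N(n)-1$, and the last value is attained by $\F(E_{12})$. If $\F$ is primitive, then $\dim\F\leq n(n-1)/2$.
\end{proposition}

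\begin{proof}
The zeros of $E_{ij}$ include all $\be_k$ and all $\be_k+\be_l$ with $\{k,l\}\neq\{i,j\}$. So $V(E_{ij})=\R E_{ij}$, Lemma~\ref{Lmax} applies, and $\F(E_{ij})$ is a maximal face of codimension one.

Write $\F=\F(A)$ and $K:=\{i:A_{ii}>0\}$. By (\ref{first}), the matrices of the quadratic forms
\begin{equation}\label{scal}
\bx\mapsto x_i(A\bx)_i,\quad i\in K,
\end{equation}
belong to $V(A)$. Their diagonals $A_{ii}\be_i$ are linearly independent, so $\codim\F\geq|K|$. This gives the upper bounds when $\F$ is primitive and when $|K|\geq5$.

Let $|K|\leq4$. A copositive matrix of order at most four is the sum of a positive semidefinite and a nonnegative matrix \cite{Diananda}, and the rows of $A$ outside $K$ are nonnegative. Hence $A$ is a sum of nonzero matrices $\ba\ba^\top$ and positive multiples of matrices $E_{ij}$. For any summand $C$ we have $\F\subseteq\F(C)$, and so $\F=\F(C)$. If $C$ is a multiple of $E_{ij}$, the codimension is one. If $C=\ba\ba^\top$, it is at least $n\geq5$, because the forms $x_i\,\ba^\top\bx$, $i\in[n]$, vanish on $Z(C)$.

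Finally, if $Z(A)$ spans $\R^n$, then $\dim\F\geq n$. Otherwise $Z(A)\subseteq\ba^\perp$ for some $\ba\neq\mathbf 0$, and $\F=\F(\ba\ba^\top)$. The vector $\ba$ has entries of both signs, since otherwise $\F\subseteq\F(\be_i\be_i^\top)\subsetneq\F(E_{ij})$ for some $i\neq j$. So $\ba^\perp$ contains a positive vector, and $\dim\F=N(n-1)\geq n$.
\end{proof}

\subsection{Rigid copositive matrices}

To verify the hypothesis of Lemma~\ref{Lmax}, we use a linear system of the kind introduced by Dickinson and Hildebrand \cite{local}. For $A\in\cop$ put
\[
L(A):=\{D\in\mathbb S(n):(D\bx)_i=0\ \ \forall\bx\in Z(A),\ \forall i\in\supp(\bx)\}.
\]
Note that $A\in L(A)\subseteq V(A)$.

\begin{definition}
A matrix $A\in\cop$ is \emph{rigid} if its diagonal is positive, its rank is at least two, and $L(A)=\R A$.
\end{definition}

\begin{lemma}\label{Lrigid}
Let $A\in\cop$ be rigid. Then $A$ generates an exposed ray and $\F(A)$ is a primitive maximal face. Moreover, $Z(A)$ spans $\R^n$, and any two indices lie in the support of a common zero.
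\end{lemma}

\begin{proof}
By (\ref{first}), a copositive $D$ with $Z(A)\subseteq Z(D)$ lies in $L(A)$, so Lemma~\ref{Lmax} applies. The face is primitive because no $\be_i$ is a zero. If $Z(A)\subseteq\ba^\perp$ with $\ba\ne\mathbf 0$, then $\ba\ba^\top\in L(A)$. If no support contains both $i$ and $j$, then $E_{ij}\in L(A)$. Neither matrix is a multiple of $A$.
\end{proof}

For a rigid matrix $A$ of order $n$ and an index $i$, define
\begin{gather*}
\delta(A):=\codim\F(A)-n=\frac{n(n-1)}2-\dim\F(A),\\
W_i(A):=\operatorname{span}\{\bx\in Z(A):x_i>0\},\qquad r_i(A):=n-\dim W_i(A).
\end{gather*}
In view of the forms (\ref{scal}), $\delta(A)$ is the dimension of the subspace $V_0(A)\subseteq V(A)$ of matrices with zero diagonal. By (\ref{first}), $W_i(A)$ is orthogonal to $A\be_i\neq\mathbf0$, so $r_i(A)\geq1$.

\section{Maximal Faces of the Cone $\cp$ of Dimensions between $n$ and $2n$}\label{S3}

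In this section $n\geq5$, and indices run over $\mathbb Z_n$. The \emph{band} is the set of positions $(i,j)$ with $i-j\in\{-1,0,1\}$. Let $\mathcal U$ be the space of real $n\times n$ matrices that vanish on the band, and let $\mathcal T$ be the space of those that vanish off the band. These matrices need not be symmetric. For $U\in\mathcal U$ and $T\in\mathcal T$, the product $U^\top T$ has zero diagonal, and
\begin{equation}\label{band}
(U^\top T)_{j,j+1}=U_{j+2,j}T_{j+2,j+1},\qquad (U^\top T)_{j+1,j}=U_{j-1,j+1}T_{j-1,j}.
\end{equation}

\subsection{Preliminary Results}

Put $\theta:=\pi/n$. Let $A_0$ be the circulant matrix with first row $(\alpha,\beta,1,0,\ldots,0,1,\beta)$, where
\[
\alpha:=2+4\cos\theta\cos3\theta,\qquad\beta:=-2(\cos\theta+\cos3\theta).
\]
This is one of Hildebrand's matrices with non-minimal circulant zero support set \cite{Hild}; for $n=5$ it is the Horn matrix. The matrix used in \cite{KT} has $\pi/(n+1)$ in place of $\pi/n$. We prove the properties of $A_0$ that we need. Let $\zeta:=\exp(2\pi\sqrt{-1}/n)$, and define $\Phi:\R^n\to\mathbb C$ by $\Phi(\bx):=\sum_kx_k\zeta^k$.

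\begin{lemma}\label{Lbase}
The matrix $A_0$ is invertible and is positive definite on $\ker\Phi$. Its inverse $U_0$ belongs to $\mathcal U$ and is positive off the band. There is a real $\rho\neq0$ with $\Phi(U_0\be_j)=\rho\zeta^j$ for all $j$.
\end{lemma}

\begin{proof}
The Fourier vector $(\zeta^{kj})_j$ is an eigenvector of $A_0$ with eigenvalue $\sigma(2k\theta)$, where
\[
\sigma(\psi):=\alpha+2\beta\cos\psi+2\cos2\psi=4(\cos\psi-\cos\theta)(\cos\psi-\cos3\theta).
\]
This eigenvalue is negative for $k\equiv\pm1$ and positive for all other $k$. The first assertion follows, and so does the last, with $\rho=1/\sigma(2\theta)$.

The sequence $v(k):=\sin((k-1)\theta)\sin(k\theta)\sin((k+1)\theta)$, $k\in\mathbb Z$, is a linear combination of $\sin k\theta$ and $\sin3k\theta$. Since $\sigma(\theta)=\sigma(3\theta)=0$, we have
\[
v(k-2)+\beta v(k-1)+\alpha v(k)+\beta v(k+1)+v(k+2)=0 .
\]
Also, $v(n-k)=v(k)$, $v$ vanishes at $-1,0,1,n-1,n,n+1$, and $v(k)>0$ for $2\leq k\leq n-2$. Let $\tilde v$ be the $n$-periodic sequence that agrees with $v$ on $\{-1,\ldots,n+1\}$. It satisfies the recurrence for $1\leq k\leq n-1$, while for $k=0$ the left-hand side equals $2v(2)$. Hence $(U_0)_{ij}=\tilde v(i-j)/(2v(2))$.
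\end{proof}

We now deform $A_0$, using as parameter the matrix $M$ of the quadratic form in a basis of zeros.

\begin{proposition}\label{Ppert}
There are an open neighbourhood $\mathcal O$ of $U_0$ in the space of symmetric matrices with zero diagonal and a continuous map $\mathcal O\ni M\mapsto U(M)\in\mathcal U$ with the following properties.
\begin{itemize}
\item[a)] The matrices $M$ and $U=U(M)$ are invertible, and $U$ is positive off the band. If $M\in\mathcal O\cap\mathcal U$, then $U(M)=M$.
\item[b)] If $\kappa_j:=M_{j,j+1}\geq0$ for all $j$, then $A:=(U^{-1})^\top MU^{-1}$ is copositive, and with $\bu^j:=U\be_j$,
\begin{equation}\label{zeros}
Z(A)=\bigcup_{j\in\mathbb Z_n}\R_+\bu^j\ \cup\bigcup_{j:\,\kappa_j=0}\operatorname{cone}\{\bu^j,\bu^{j+1}\}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Consider the map $(U,T)\mapsto U^\top T$, where $U\in\mathcal U$ and $T\in\mathcal T$ has unit diagonal. Its domain has dimension $n(n-3)+2n=n(n-1)$. It takes values in the space of all real matrices with zero diagonal, which has the same dimension. Its derivative at $(U_0,I)$ is
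\[
(\dot U,\dot T)\mapsto\dot U^\top+U_0^\top\dot T,
\]
where $\dot U\in\mathcal U$ and $\dot T\in\mathcal T$ has zero diagonal. If this matrix vanishes, its entries on the band give $\dot T=0$ by (\ref{band}), and then $\dot U=0$.

By the inverse function theorem, each $M$ near $U_0$ has a unique factorization $M=U^\top T$ with $(U,T)$ near $(U_0,I)$, and the factors depend continuously on $M$. For symmetric $M\in\mathcal U$, uniqueness gives $(U,T)=(M,I)$. This proves a) when $\mathcal O$ is small.

In b) we have $AU=T$, and (\ref{band}) gives
\begin{equation}\label{Tent}
T_{j+2,j+1}=\frac{\kappa_j}{U_{j+2,j}},\qquad T_{j-1,j}=\frac{\kappa_j}{U_{j-1,j+1}}.
\end{equation}
So $T$ is entrywise nonnegative. As $M\to U_0$, we have $U\to U_0$, $A\to A_0$ and $\kappa_j\to0$. By Lemma~\ref{Lbase}, we can therefore shrink $\mathcal O$ so that two conditions hold throughout it. First, the $n$ cones spanned by $\Phi(\bu^j)$ and $\Phi(\bu^{j+1})$ cover $\mathbb C$, these points being close to the consecutive vertices of a regular polygon centred at the origin. Second,
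\begin{equation}\label{pd}
\bw^\top A\bw-\frac{2\kappa_j\,w_{j+2}\,w_{j-1}}{U_{j+2,j}\,U_{j-1,j+1}}>0\quad\forall\,\bw\in\ker\Phi\setminus\{\mathbf0\},\ \forall j .
\end{equation}

Let $\bx\in\R^n_+$. Choose $j$ and $a,b\geq0$ such that $\btau:=a\bu^j+b\bu^{j+1}$ satisfies $\Phi(\btau)=\Phi(\bx)$. Then $\bw:=\bx-\btau\in\ker\Phi$. Since $U_{j+2,j+1}=U_{j-1,j}=0$, we have
\[
a':=\frac{x_{j+2}}{U_{j+2,j}}=a+\frac{w_{j+2}}{U_{j+2,j}}\geq0,\qquad
b':=\frac{x_{j-1}}{U_{j-1,j+1}}=b+\frac{w_{j-1}}{U_{j-1,j+1}}\geq0 .
\]
Now $\btau^\top A\btau=2\kappa_jab$. By (\ref{Tent}) and the nonnegativity of $T$ and $\bx$,
\[
\bx^\top A\btau=a\,\bx^\top T\be_j+b\,\bx^\top T\be_{j+1}\geq\kappa_j(ab'+ba').
\]
It follows that
\begin{align*}
\bx^\top A\bx&=\bw^\top A\bw+2\bx^\top A\btau-\btau^\top A\btau\\
&\geq\bw^\top A\bw+2\kappa_j(ab'+ba'-ab)\\
&=\bigl[\bw^\top A\bw-2\kappa_j(a'-a)(b'-b)\bigr]+2\kappa_ja'b' .
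\end{align*}
The bracket is the expression in (\ref{pd}). Thus $\bx^\top A\bx>0$ if $\bw\neq\mathbf0$. If $\bw=\mathbf0$, then $\bx=\btau$ and $\bx^\top A\bx=2\kappa_jab\geq0$. So $A$ is copositive, and all its zeros lie in the right-hand side of (\ref{zeros}). The reverse inclusion holds because $U$ is nonnegative and $U^\top AU=M$.
\end{proof}

To obtain rigid matrices, we will apply Proposition~\ref{Ppert} near a generic point of $\mathcal O\cap\mathcal U$. Call a set $S\subseteq\mathbb Z_n$ \emph{admissible} in each of the following cases:
\begin{itemize}
\item $n=5$ and $S=\mathbb Z_5$;
\item $n=6$ and $S\supseteq\{1,2,3,4\}$;
\item $n=7$ and $S\neq\emptyset$;
\item $n\geq8$ and $S$ is arbitrary.
\end{itemize}

\begin{proposition}\label{Pgen}
Let $S$ be admissible. For all $U$ in a dense subset of $\mathcal U\cap\mathbb S(n)$, the only solutions $T\in\mathcal T$ of the system
\begin{equation}\label{sysT}
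UT=(UT)^\top,\qquad (UT)_{j,j+1}=0\quad\forall j\in S,
\end{equation}
are the multiples of $I$.
\end{proposition}

\begin{proof}
The system has $3n$ unknowns, its coefficients are linear in $U$, and $T=I$ always solves it. If it has rank $3n-1$ for one $U\in\mathcal U\cap\mathbb S(n)$, then some minor of that size is a nonzero polynomial in $U$, and the assertion follows. So it suffices to exhibit one such $U$, which need not be invertible.

We take $U_{i,i+2}=1$ for all $i$. For $n\geq6$ we write $q_i:=U_{i,i+3}$ and choose these numbers below. All entries at cyclic distance at least four from the diagonal are zero.

Let $T$ solve (\ref{sysT}) and put $t_j:=T_{jj}$. By (\ref{band}), $T_{j+2,j+1}=T_{j-1,j}=:\gamma_j$, and $\gamma_j=0$ for $j\in S$. Thus
\begin{equation}\label{UT}
(UT)_{ij}=U_{i,j-1}\gamma_j+U_{ij}t_j+U_{i,j+1}\gamma_{j-1}.
\end{equation}
We must show that $\gamma=0$ and that $t$ is constant.

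For $n=5$, we have $\gamma=0$ by assumption. Symmetry of $UT$ at the positions $(i,i+2)$ gives $t_{i+2}=t_i$, so $t$ is constant. For $n\geq6$, these positions give
\begin{equation}\label{d2}
t_{i+2}-t_i=q_{i-1}\gamma_i-q_i\gamma_{i+1}.
\end{equation}

\emph{The case $n=6$.} Take all $q_i=1$. Since $\gamma_1=\dots=\gamma_4=0$, equations (\ref{d2}) yield
\[
t_1=t_3=t_5,\qquad t_4=t_2=t_0+\gamma_0,\qquad\gamma_5=\gamma_0 .
\]
Symmetry at $(1,4)$ gives $t_4=t_1+\gamma_0$, so $t_0=t_1$. Symmetry at $(0,3)$ gives $t_3=t_0+2\gamma_0$. Hence $\gamma_0=0$, and the claim follows.

\emph{The case $n=7$.} Take all $q_i=0$. By (\ref{d2}), $t$ is constant. Symmetry at $(i,i+3)$ gives $\gamma_{i+3}=\gamma_{i-1}$. So $\gamma$ is constant, and it vanishes because $S\neq\emptyset$.

\emph{The case $n\geq8$.} Let $g:=\gcd(n,4)$. Take $q_i=1$ for $0\leq i<g$ and $q_i=0$ for $g\leq i<n$. By (\ref{UT}), symmetry at $(i,i+3)$ and at $(i,i+4)$ means
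\begin{align}
\gamma_{i+3}-\gamma_{i-1}&=q_i(t_i-t_{i+3}),\label{d3}\\
q_i\gamma_{i+4}+\chi q_{i+5}\gamma_{i+3}&=q_{i+1}\gamma_{i-1}+\chi q_{i+4}\gamma_i,\label{d4}
\end{align}
where $\chi=1$ for $n=8$ and $\chi=0$ for $n\geq9$.

Sum (\ref{d3}) over an orbit of the shift $i\mapsto i+4$. The left-hand sides cancel, and the orbit contains exactly one $i$ with $q_i\neq0$. Hence $t_i=t_{i+3}$ for $0\leq i<g$, and all right-hand sides of (\ref{d3}) vanish. So $\gamma$ has period $4$, and therefore period $g$.

For $0\leq i\leq g-2$, equation (\ref{d4}) now reads $\gamma_i=\gamma_{i-1}$, so $\gamma$ is constant. For $i=g-1$ it then reads $(1+\chi)\gamma_0=0$. Thus $\gamma=0$. Finally, (\ref{d2}) gives $t_{i+2}=t_i$, and $t_0=t_3$ shows that $t$ is constant.
\end{proof}

\subsection{Construction of the faces}

\begin{theorem}\label{Tpoly}
For every admissible $S\subseteq\mathbb Z_n$ there is a rigid matrix $A\in\cop$ such that
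\[
\dim\F(A)=n+|S|,\qquad r_i(A)=3-|S\cap\{i-2,i+1\}|\quad\forall i\in\mathbb Z_n .
\]
In particular, $\delta(A)=n(n-3)/2-|S|$.
\end{theorem}

\begin{proof}
For $U\in\mathcal U$, consider the following linear system in $D\in\mathbb S(n)$:
\begin{equation}\label{sysD}
DU\in\mathcal T,\qquad(U^\top DU)_{j,j+1}=0\quad\forall j\in S.
\end{equation}
Choose $U_1\in\mathcal O\cap\mathcal U$ in the dense set of Proposition~\ref{Pgen}. If $D$ solves (\ref{sysD}) for $U=U_1$, then $T=DU_1$ solves (\ref{sysT}), so $D\in\R U_1^{-1}$. Rank is lower semicontinuous. Hence the solution space of (\ref{sysD}) has dimension at most one for all $U\in\mathcal U$ near $U_1$.

Since $U(U_1)=U_1$, this applies to $U=U(M)$, where
\[
M:=U_1+\varepsilon\sum_{j\notin S}E_{j,j+1}\in\mathcal O
\]
and $\varepsilon>0$ is small. Let $A$ be the corresponding matrix of Proposition~\ref{Ppert}. It is copositive and invertible. Its zeros are given by (\ref{zeros}), with $\kappa_j=0$ exactly for $j\in S$, and
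\begin{equation}\label{suppu}
\supp(\bu^j)=\mathbb Z_n\setminus\{j-1,j,j+1\}.
\end{equation}
No $\be_i$ is a zero, so the diagonal of $A$ is positive.

Let $D\in L(A)$. Then $DU\in\mathcal T$ by (\ref{suppu}). For $j\in S$, the form of $D$ vanishes at $\bu^j$, $\bu^{j+1}$ and their sum, so $(\bu^j)^\top D\bu^{j+1}=0$. Thus $D$ solves (\ref{sysD}). It follows that $L(A)=\R A$, and $A$ is rigid.

The map $X\mapsto U^{-1}X(U^{-1})^\top$ sends the span of $\F(A)$ onto the span of the matrices $\be_j\be_j^\top$, $j\in\mathbb Z_n$, and $E_{j,j+1}$, $j\in S$. So $\dim\F(A)=n+|S|$. By (\ref{zeros}) and (\ref{suppu}), a basis of $W_i(A)$ consists of the $n-3$ vectors $\bu^j$ with $j\notin\{i-1,i,i+1\}$, together with $\bu^{i-1}$ if $i-2\in S$ and $\bu^{i+1}$ if $i+1\in S$. This gives $r_i(A)$.
\end{proof}

\section{The Set of Dimensions of Maximal Faces of the Cone $\cp$}\label{S4}

\subsection{Preliminary Results}

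We raise the order by two classical operations: bordering by zeros, and repeating a row and column. The second goes back to Baumert \cite[Theorem 3.8]{Baumert} and is the case $|I|=1$ of the construction $B(A,I)$ in \cite{KT}. Exposed rays of lower order were also used to produce faces of higher order in \cite{HZ}. We need the exact effect of each operation on the codimension.

\begin{proposition}\label{Ppad}
Let $A$ be rigid of order $m\leq n$, and let $B=A\oplus0\in\mathbb S(n)$. Then $B$ generates an exposed ray of $\cop$, and $\F(B)$ is a maximal face of $\cp$ of codimension $m+\delta(A)$.
\end{proposition}

\begin{proof}
We have $Z(B)=Z(A)\times\R_+^{n-m}$. A form $\bx^\top Q_1\bx+2\bx^\top R\by+\by^\top Q_2\by$ vanishes on this set if and only if $Q_1\in V(A)$, $Q_2=0$ and $R^\top\bx=\mathbf 0$ for all $\bx\in Z(A)$. By Lemma~\ref{Lrigid}, the last condition means $R=0$. So $V(B)=V(A)\oplus0$, which gives the codimension.

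A copositive $D$ with $Z(B)\subseteq Z(D)$ therefore has the form $D_1\oplus0$, and $D_1\in L(A)=\R A$ by (\ref{first}). Now apply Lemma~\ref{Lmax}.
\end{proof}

\begin{proposition}\label{Pdup}
Let $A$ be rigid of order $n$, let $k\in[n]$, and let $P$ be the $n\times(n+1)$ matrix $(I,\be_k)$. Then $B:=P^\top AP$ is rigid, and
\[
\delta(B)=\delta(A)+r_k(A)-1,\qquad r_i(B)=r_i(A)\quad\forall i\in[n].
\]
\end{proposition}

\begin{proof}
The matrix $B$ is copositive, has a positive diagonal and has the same rank as $A$. On $\R^{n+1}$ use the coordinates $\bx:=P\by$ and $s:=y_{n+1}$. The zeros of $B$ are then described by
\[
\bx\in Z(A),\qquad0\leq s\leq x_k .
\]
By Lemma~\ref{Lrigid}, some zero of $A$ has $x_k>0$. So a form $\bx^\top Q\bx+s\,\ba^\top\bx+\lambda s^2$ vanishes on $Z(B)$ if and only if $Q\in V(A)$, $\lambda=0$ and $\ba\perp W_k(A)$. Hence $\dim V(B)=\dim V(A)+r_k(A)$, which is the first formula.

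Let $i\in[n]$. Then $P$ maps $W_i(B)$ onto $W_i(A)$. Take $\bx\in Z(A)$ with $x_i,x_k>0$. The two zeros of $B$ given by $s=0$ and $s=x_k/2$ both have $y_i>0$, and their difference spans $\ker P$. So $\dim W_i(B)=\dim W_i(A)+1$, which is the second formula.

Let $D\in L(B)$. Deleting the row and column $n+1$ of $D$ leaves an element of $L(A)$. After subtracting a multiple of $B$, we may assume that this submatrix is zero. Deleting instead the row and column $k$, and renaming $n+1$ as $k$, also leaves a multiple of $A$. That submatrix has a zero diagonal entry, so it vanishes too. Thus $D$ is a multiple of $E_{k,n+1}$. Since $B$ has a zero with $y_k,y_{n+1}>0$, we get $D=0$. Hence $L(B)=\R B$.
\end{proof}

Let $\Delta(n)$ be the set of values $\delta(A)$ over all rigid matrices $A$ of order $n$ that satisfy $r_i(A)=1$ for at least one $i$. Proposition~\ref{Pdup} with $k=i$ gives
\begin{equation}\label{mono}
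\Delta(n)\subseteq\Delta(n+1).
\end{equation}

\begin{proposition}\label{PDelta}
We have $0\in\Delta(n)$ for $n\geq5$ and $3\in\Delta(n)$ for $n\geq6$. For $n\geq7$, the set $\Delta(n)$ contains every integer from $3$ to $n(n-3)/2-2$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{Tpoly} in order $m$ to admissible sets $S\supseteq\{-2,1\}$, for which $r_0(A)=1$. For $m=5$ this gives $0\in\Delta(5)$. For $m=6$ and $|S|=6,5,4$, it gives $3,4,5\in\Delta(6)$.

For $m=6$ and $S=\{1,2,3,4\}$, we have $\delta(A)=5$, $r_0(A)=1$ and $r_1(A)=2$. Repeating the index $1$ gives $6\in\Delta(7)$ by Proposition~\ref{Pdup}.

For $m\geq7$, every size $2\leq|S|\leq m$ is available. So $\Delta(m)$ contains all integers from $m(m-5)/2$ to $m(m-3)/2-2=(m+1)(m-4)/2$. The interval for $m=7$ starts at $7$, and each interval ends where the next one starts. The assertion follows from (\ref{mono}).
\end{proof}

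\begin{corollary}\label{Crigid}
Let $n\geq7$. For $n+1\leq d\leq n(n-1)/2-3$ and for $d=n(n-1)/2$, there is a rigid matrix $A$ of order $n$ with $\dim\F(A)=d$. If $n\geq8$, the same holds for $d=n$.
\end{corollary}

\begin{proof}
For $d=n+1$ and $d=n$, use Theorem~\ref{Tpoly} with $|S|=1$ and $S=\emptyset$, respectively. The other values come from Proposition~\ref{PDelta}.
\end{proof}

\subsection{Determination of $\mathcal D(n)$}

We can now prove the first main result.

\begin{theorem}\label{Tmain}
For every $n\geq8$,
\[
\mathcal D(n)=\{n,n+1,\ldots,N(n)-5\}\cup\{N(n)-1\}.
\]
Each of these values is attained by a face $\F(A)$ such that $A$ generates an exposed ray of $\cop$. For $n=7$, we have $\mathcal D(7)\cup\{20\}=\{7,8,\ldots,23\}\cup\{27\}$.
\end{theorem}

\begin{proof}
Proposition~\ref{Pnec} excludes all other values, and $E_{12}$ gives $N(n)-1$. Let $n\geq8$. Corollary~\ref{Crigid} and Lemma~\ref{Lrigid} give all dimensions from $n$ to $n(n-1)/2-3=N(n)-(n+3)$. It remains to realize the codimensions $5,\ldots,n+2$. By Propositions~\ref{Ppad} and~\ref{PDelta}, we can border by zeros
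\begin{itemize}
\item a rigid matrix of order $m\in\{5,\ldots,n\}$ with $\delta=0$, to get codimension $m$;
\item a rigid matrix of order $n-2\geq6$ with $\delta=3$, to get codimension $n+1$;
\item a rigid matrix of order $n-1$ with $\delta=3$, to get codimension $n+2$.
\end{itemize}

For $n=7$, the same argument gives all listed values except dimension $7$ and codimension $8$, that is, dimension $20$. Dimension $7$ occurs by \cite[Theorem 3]{KT}, which states that $low(n)=n$ for odd $n\geq5$.
\end{proof}

In particular, $low(n)=n$ for all $n\geq7$.

\section{The Dimensions of Primitive Maximal Faces of the Cone $\cp$}\label{S5}

For $n\geq8$, Corollary~\ref{Crigid} gives primitive faces of every dimension allowed by Proposition~\ref{Pnec} except two, corresponding to $\delta=1$ and $\delta=2$. These require a different construction.

\subsection{Preliminary Results}

Let $\Gamma$ be a triangle-free graph with edge set $E$ and a marked independent set $P$ of vertices. For a vector $\by$ indexed by the vertices, put
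\[
h(\by):=\Bigl(\sum_iy_i\Bigr)^2-4\sum_{\{i,j\}\in E}y_iy_j,\qquad\ell(\by):=\sum_{i\in P}y_i-\sum_{i\notin P}y_i .
\]
The form $h$ of a triangle-free graph is nonnegative for $\by\geq\mathbf0$, by the Motzkin--Straus theorem \cite{MS}; see also \cite{HH}. Joining a new vertex to all of $P$ keeps the graph triangle-free. Giving it weight $t\geq0$, we get $h(\by)-2t\ell(\by)+t^2\geq0$. Hence
\begin{equation}\label{hl}
h(\by)\geq\max\{\ell(\by),0\}^2\quad\forall\,\by\geq\mathbf0 .
\end{equation}

Take two disjoint marked graphs $\Gamma_1,\Gamma_2$, with forms $h_1,\ell_1$ and $h_2,\ell_2$. For $c\in(0,1)$, define $A_c=A_c(\Gamma_1,\Gamma_2)$ by
\begin{equation}\label{glue}
\bx^\top A_c\bx=c^2(\ell_1^2+\ell_2^2)+2c\,\ell_1\ell_2+(1-c^2)(h_1+h_2).
\end{equation}
This matrix has unit diagonal.

\begin{lemma}\label{Lglue}
The matrix $A_c$ is copositive, and each of its zeros satisfies $h_1=0$ or $h_2=0$. If $\by\geq\mathbf0$ is supported on one of the graphs and $\bz\geq\mathbf0$ on the other, and
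\[
h(\by)=0,\qquad h(\bz)=\ell(\bz)^2,\qquad\ell(\bz)=-c\,\ell(\by),
\]
then $\by+\bz$ is a zero of $A_c$.
\end{lemma}

\begin{proof}
Let $\bx\geq\mathbf0$. If $\ell_1\geq0$, then by (\ref{hl}) the form (\ref{glue}) is at least $(\ell_1+c\ell_2)^2+(1-c^2)h_2$, a sum of nonnegative terms. The case $\ell_2\geq0$ is symmetric. If $\ell_1,\ell_2<0$, the form is positive. At $\by+\bz$ it equals $(\ell(\bz)+c\,\ell(\by))^2=0$.
\end{proof}

We use two marked triangle-free graphs. The first, $\Pi$, is the path $(p_1,q_1,q_2,p_2)$ with its ends $p_1,p_2$ marked. The second, $\Omega$, has vertices $1,\ldots,7$, marked set $\{1,2,3\}$ and edges
\[
14,\ 16,\ 25,\ 27,\ 36,\ 37,\ 45,\ 47,\ 56 .
\]
It contains the following induced copies of $\Pi$:
\begin{equation}\label{paths}
(1,4,5,2),\quad(1,4,7,2),\quad(1,4,7,3),\quad(1,6,5,2),\quad(3,6,5,2).
\end{equation}
Every pair of vertices of $\Omega$ lies in one of these paths, except $\{4,6\}$, $\{5,7\}$ and $\{6,7\}$. These three pairs have the marked common neighbours $1$, $2$ and $3$, respectively.

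\begin{proposition}\label{Psmall}
For every $c\in(0,1)$, the matrices $A_c(\Pi,\Pi)$ and $A_c(\Pi,\Omega)$ are rigid, with $\delta=2$ and $\delta=1$, respectively. Both satisfy $r_{p_1}=1$. Hence $2\in\Delta(8)$ and $1\in\Delta(11)$.
\end{proposition}

\begin{proof}
Let $A$ be either matrix. Write $\Gamma_1=(p_1,q_1,q_2,p_2)$. Let $(p'_1,q'_1,q'_2,p'_2)$ be $\Gamma_2$ itself in the first case, and any path from (\ref{paths}) in the second. Identify vertices with basis vectors, and write $Q(\bu,\bv):=\bu^\top Q\bv$. For $i,j\in\{1,2\}$ put
\begin{align*}
\bff_i&:=p_i+q_i,&\bg_i&:=2c\,p_i+q'_1+q'_2,\\
\bff'_j&:=p'_j+q'_j,&\bg'_j&:=2c\,p'_j+q_1+q_2 .
\end{align*}
On $\Pi$ we have
\begin{equation}\label{hpath}
h(\by)=(y_{p_1}-y_{q_1}+y_{q_2}-y_{p_2})^2+4y_{p_1}y_{p_2}.
\end{equation}
By Lemma~\ref{Lglue}, the eight vectors above are zeros of $A$, and so are
\begin{equation}\label{sums}
\bff_i+\bff'_j,\qquad\bg_i+\bff_i,\qquad\bg_i+\bff'_j,\qquad\bg_1+\bg_2 .
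\end{equation}
The same holds with primed and unprimed symbols exchanged. We refer to this exchange as symmetry.

\emph{Step 1: upper bounds for $\delta(A)$.} Let $Q\in V_0(A)$. Then $Q(\bu,\bv)=0$ whenever $\bu$, $\bv$ and $\bu+\bv$ are zeros. The form of $Q$ thus vanishes at $\bff_i$ and at $\bg_1-\bg_2=2c(p_1-p_2)$. So $Q(p_i,q_i)=Q(p_1,p_2)=0$, and likewise for the primed vertices. The equalities $Q(\bg'_j,\bff'_j)=Q(\bg_1-\bg_2,\bff'_j)=Q(\bff_i,\bff'_j)=0$ now give
\[
Q(q_1+q_2,\bff'_j)=0,\qquad Q(p_1,\bff'_j)=Q(p_2,\bff'_j),\qquad Q(q_i,\bff'_j)=-Q(p_i,\bff'_j).
\]
Hence $Q(p_i,\bff'_j)=Q(q_i,\bff'_j)=0$. Together with the symmetric statement, this yields
\[
\varepsilon_{ij}:=Q(p_i,p'_j)=-Q(p_i,q'_j)=-Q(q_i,p'_j)=Q(q_i,q'_j).
\]
From $Q(\bg_i,\bg_i)=Q(\bg'_j,\bg'_j)=0$ we get, for all $i$ and $j$,
\[
Q(q'_1,q'_2)=2c(\varepsilon_{i1}+\varepsilon_{i2}),\qquad Q(q_1,q_2)=2c(\varepsilon_{1j}+\varepsilon_{2j}).
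\]
Therefore
\begin{equation}\label{eps}
\varepsilon_{11}=\varepsilon_{22},\qquad\varepsilon_{12}=\varepsilon_{21}.
\end{equation}
Finally, $Q(\bg_i,\bff'_j)=0$ gives $Q(p'_j,q'_{3-j})=-Q(q'_1,q'_2)$, and symmetrically $Q(p_i,q_{3-i})=-Q(q_1,q_2)$. So all entries of $Q$ on the eight vertices are linear functions of $\varepsilon_{11}$ and $\varepsilon_{12}$. For $\Gamma_2=\Pi$ this proves $\delta(A)\leq2$.

Let $\Gamma_2=\Omega$. Any two distinct marked vertices $k,l$ of $\Omega$ are the ends of a path in (\ref{paths}), so $Q(p_1,k)=Q(p_2,l)$ by (\ref{eps}). There are three marked vertices, so the six numbers $Q(p_i,k)$ coincide. Their common value determines all entries of $Q$ except those at the three exceptional pairs. If $\{q,\tilde q\}$ is such a pair, with marked common neighbour $p$, then $p+q$, $p+\tilde q$ and their sum are zeros, because $h=\ell=0$ at each of them. So the form of $Q$ vanishes at $q-\tilde q$, and $Q(q,\tilde q)=0$. Hence $\delta(A)\leq1$.

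\emph{Step 2: lower bounds for $\delta(A)$.} For $\bx\in Z(A)$, the function $t\mapsto\bx^\top A_t\bx$ is nonnegative on $(0,1)$ and vanishes at $t=c$. Its derivative at $c$ is therefore zero. So $dA_c/dc\in V_0(A)$, and this matrix has all $\varepsilon_{ij}=1$.

For $\Gamma_2=\Pi$, Lemma~\ref{Lglue} and (\ref{hpath}) show that the form
\[
(x_{p_1}-x_{q_1}+x_{q_2}-x_{p_2})(x_{p'_1}-x_{q'_1}+x_{q'_2}-x_{p'_2})
\]
also vanishes on $Z(A)$. Its matrix has zero diagonal and $\varepsilon_{11}=-\varepsilon_{12}\neq0$. Thus both bounds of Step 1 are attained.

\emph{Step 3: rigidity.} The principal minor of $A$ on $\{p_1,p'_1\}$ equals $1-c^2$, so the rank is at least two. Let $D\in L(A)$. If $\bu$, $\bv$ and $\bu+\bv$ are zeros, then so is $\bu+2\bv$. Hence both $D\bu$ and $D\bv$ vanish on $\supp(\bu+\bv)$.

The zero $\bff_i$ gives $D(p_i,p_i)=D(q_i,q_i)$. The vector $D(\bg_1-\bg_2)$ vanishes at $p_1$ and $p_2$, which gives $D(p_1,p_1)=D(p_2,p_2)$. So the diagonal of $D$ has a constant value $\mu$ on the first path and, by symmetry, a constant value $\mu'$ on the second.

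The entries of $D\bg_i$ at $q'_1$ and $q'_2$ give $D(p_i,q'_1)=D(p_i,q'_2)$. The entry at $p_i$ then gives $D(p_i,q'_j)=-c\mu$. By symmetry, $D(q_i,p'_j)=-c\mu'$. The pair $\bff_i,\bff'_j$ yields
\[
c\mu=-D(p_i,q'_j)=D(p_i,p'_j)=-D(q_i,p'_j)=c\mu' .
\]
This holds for every choice of the second path. Thus $D-\mu A$ belongs to $V_0(A)$ and has all $\varepsilon_{ij}=0$. By Step 1, $D=\mu A$.

\emph{Step 4: the value of $r_{p_1}(A)$.} The zeros $\bff_1$, $\bg_1$, $\bg_1+\bg_2$, $\bg_1+\bff'_j$ and $\bg'_j+\bff_1$ contain $p_1$ in their supports. So $W_{p_1}(A)$ contains $\bff_1$ and all $\bg_i$, $\bff'_j$, $\bg'_j$.

Let $\bw\perp W_{p_1}(A)$ and $w_{p_1}=0$. Orthogonality to $\bff_1$, $\bg_1$ and $\bg_2$ gives $w_{q_1}=w_{p_2}=0$ and $w_{q'_1}+w_{q'_2}=0$. Orthogonality to $\bg'_1-\bg'_2$, $\bff'_1$ and $\bff'_2$ then shows that $\bw$ vanishes on the second path, and $\bg'_1$ gives $w_{q_2}=0$. Since the paths cover $\Gamma_2$, we get $\bw=\mathbf0$. So $r_{p_1}(A)\leq1$, and equality holds.
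\end{proof}

\subsection{Determination of the dimensions}

The second main result follows at once.

\begin{theorem}\label{Tprim}
For every $n\geq11$, the cone $\cp$ has a primitive maximal face of dimension $d$ if and only if $n\leq d\leq n(n-1)/2$. For $8\leq n\leq10$, the same equivalence holds for all $d\neq n(n-1)/2-1$.
\end{theorem}

\begin{proof}
Necessity is part of Proposition~\ref{Pnec}. For sufficiency, by Lemma~\ref{Lrigid} it is enough to find a rigid matrix of order $n$ whose face has dimension $d$. Corollary~\ref{Crigid} does this for all values except $n(n-1)/2-2$ and $n(n-1)/2-1$. By Proposition~\ref{Psmall} and (\ref{mono}), the first of these is attained for $n\geq8$ and the second for $n\geq11$.
\end{proof}

\section{Conclusion}\label{S6}

For $n\geq8$, every integer from $n$ to $n(n+1)/2-1$ is the dimension of a maximal face of $\cp$, apart from those of codimension $2$, $3$ and $4$, and no other dimension occurs. For $n\geq11$, the primitive maximal faces realize exactly the dimensions from $n$ to $n(n-1)/2$. The proofs use no classification of exceptional extreme copositive matrices.

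A few small cases are not settled here. We have not determined $\mathcal D(6)$, for which the classification in \cite{Afonin} is the natural starting point, and we do not know whether $20\in\mathcal D(7)$. For primitive faces of order at least seven, we leave undecided the dimension $19$ for $n=7$ and the dimension $n(n-1)/2-1$ for $7\leq n\leq10$.

\begin{thebibliography}{99}

\bibitem{Afonin} A.~Afonin, R.~Hildebrand, P.J.C.~Dickinson, The extreme rays of the $6\times6$ copositive cone, \emph{J. Global Optim.} 79 (2021), 153--190.

\bibitem{Baumert} L.D.~Baumert, Extreme copositive quadratic forms, \emph{Pacific J. Math.} 19 (1966), 197--204.

\bibitem{Burer} S.~Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, \emph{Math. Program.} 120 (2009), 479--495.

\bibitem{Diananda} P.H.~Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

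\bibitem{Dickinson} P.J.C.~Dickinson, Geometry of the copositive and completely positive cones, \emph{J. Math. Anal. Appl.} 380 (2011), 377--395.

\bibitem{local} P.J.C.~Dickinson, R.~Hildebrand, Considering copositivity locally, \emph{J. Math. Anal. Appl.} 437 (2016), 1184--1195.

\bibitem{HH} E.~Haynsworth, A.J.~Hoffman, Two remarks on copositive matrices, \emph{Linear Algebra Appl.} 2 (1969), 387--392.

\bibitem{Hild} R.~Hildebrand, Copositive matrices with circulant zero support set, \emph{Linear Algebra Appl.} 514 (2017), 1--46; arXiv:1603.05111.

\bibitem{HZ} Holmgren and Zhang, reference [11] of \cite{KT}. Their results are quoted here as stated in \cite[Lemma 2 and Theorem 2]{KT}.

\bibitem{KT} O.I.~Kostyukova, T.V.~Tchemisova, Refined estimates on the dimensions of maximal faces of completely positive cones, arXiv:2603.09633 (2026).

\bibitem{Lavi} Y.~Lavi, A linear gap for the maximal cp-rank, arXiv:2610.02289 (2026).

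\bibitem{MS} T.S.~Motzkin, E.G.~Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, \emph{Canad. J. Math.} 17 (1965), 533--540.

\bibitem{SM} N.~Shaked-Monderer, A.~Berman, I.M.~Bomze, F.~Jarre, W.~Schachinger, New results on the cp-rank and related properties of co(mpletely) positive matrices, \emph{Linear Multilinear Algebra} 63 (2015), 384--396.

\end{thebibliography}

\end{document}
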